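\documentclass{article}
\usepackage{times,fullpage,parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\proc}{\mathbb{X}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Abs}{\mathrm{Abs}}

\title{Differentially-Private Bayes Consistency Whenever Learning Is Possible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
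Bayes consistency is known to be compatible with differential privacy when the examples are i.i.d. We replace this assumption by the weakest possible assumption on the instances. For every separable metric space and every $\eps>0$, we give a single online learner that satisfies pure $\eps$ joint differential privacy over an unbounded horizon and is almost surely Bayes consistent under \emph{every} instance process that admits a universally consistent learner, private or not. The main tool is a random binary sequence that drifts from mostly zeros to mostly ones, although deleting any one coordinate changes its law by a factor of at most $e^{\eps}$. We then let the labels be arbitrary too. Without privacy this does not affect which processes are learnable. With privacy it creates a sharp threshold: all learnable processes remain learnable if $\eps>\ln2$, and on any infinite space one of them ceases to be learnable if $\eps<\ln2$.
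\end{abstract}

\section{Introduction}

A learner that is trained on personal records should reveal little about any one of them. The accepted way to make this demand precise is due to \citet{DMNS06}.

\begin{definition}\label{def:dp}
Write $U\approx_\eps V$ if $e^{-\eps}\Pr[V\in E]\le\Pr[U\in E]\le e^{\eps}\Pr[V\in E]$ for all events $E$. An algorithm $\mathcal A$ is \emph{$\eps$-differentially private (DP)} if $\mathcal A(S)\approx_\eps\mathcal A(S')$ whenever the inputs $S,S'$ differ in one example.
\end{definition}

In the PAC model this requirement rules out even thresholds on the line \citep{ALMM19}. The picture changes when the rate of convergence may depend on the distribution. The main theorem of \citet{BKK22} gives an $\eps$-DP learner whose error converges to the Bayes error for every distribution over $[0,1]^d\times\{0,1\}$.

That theorem makes no assumption on the distribution, but it does assume that there is one, and that the examples are drawn from it independently. A service that runs for years sees something else. Its population drifts, consecutive records are correlated, and new kinds of instances keep appearing. Without privacy, it is known exactly which instance sequences can be learned from \citep{Han21,Bla22,BJ23}. Some of them force the learner to memorize the labels of points that it sees only a few times, so it is natural to expect privacy to make some of them unlearnable. We show that it does not.

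\subsection{Making the setting precise}

Let $\X$ be a separable metric space. In round $t=1,2,\dots$ a user brings an instance $X_t\in\X$, receives a prediction $\hat Y_t\in\{0,1\}$, and then reveals a label $Y_t$. The learner may also publish classifiers along the way. The data are independent of the learner's coins. The \emph{regret} with respect to a classifier $g$ is
\[
R_T(g)=\sum_{t\le T}\big(\ind{\hat Y_t\ne Y_t}-\ind{g(X_t)\ne Y_t}\big).
\]

\begin{definition}[Universal consistency under a process]\label{def:uc}
A learner is \emph{universally consistent (UC) under} the process $\proc=(X_t)_{t\ge1}$ if the following holds for every Borel $\eta:\X\to[0,1]$. If, given $\proc$, the labels are independent with $Y_t\sim\Ber(\eta(X_t))$, then $\limsup_T R_T(h^*)/T\le0$ almost surely, where $h^*(x)=\ind{\eta(x)>1/2}$ is the Bayes classifier.
\end{definition}

\begin{definition}[Sublinear measurable visits \citep{Han21}]
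The process $\proc$ is \emph{SMV} if, for every countable Borel partition of $\X$, the number of cells visited by $X_1,\dots,X_T$ is almost surely $o(T)$.
\end{definition}

A process admits a UC learner if and only if it is SMV \citep{Han21,Bla22,BJ23}. All i.i.d.\ processes, and more generally all stationary ones, are SMV. So is every process that takes $o(T)$ distinct values in $T$ rounds, however slowly the fraction of distinct values decays.

A user's prediction has to depend on that user's own instance. Privacy is therefore required of what everybody else sees.

\begin{definition}[Joint privacy \citep{KPRU14,KMMNS23}]\label{def:jdp}
A learner is \emph{$\eps$-jointly private} if, for any two streams of the same finite length that differ only in round $i$, the two views satisfy $\approx_\eps$. Here the view consists of all the published classifiers and all the predictions $\hat Y_t$ with $t\neq i$.
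\end{definition}

The instance and the label are both protected, there is no additive term $\delta$, and the same $\eps$ must serve for all horizons.

\subsection{Our results}

Our main result is that privacy places no restriction on the processes under which Bayes consistency is attainable.

\begin{theorem}\label{thm:main}
For every separable metric space $\X$ and every $\eps>0$ there is an $\eps$-jointly private learner with the following properties.
\begin{enumerate}
\item It is UC under every SMV process, and hence under every process that admits a UC learner at all.
\item If the examples are i.i.d., then the error of its published classifiers converges almost surely to the Bayes error.
\end{enumerate}
\end{theorem}

The last classifier published within $n$ rounds is $\eps$-DP in the sense of Definition~\ref{def:dp}. Thus Part~2 contains the main theorem of \citet{BKK22}. This part follows from standard arguments, and our contribution is Part~1. Its class of processes cannot be enlarged, even by a non-private learner that knows the process in advance.

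The difficulty lies in repeated instances. A countable family of classifiers suffices for the first few visits to each point. After that the learner must use the labels seen at the point itself, so its predictions disclose that the point has been visited before. It cannot wait for, say, $\log T$ visits, because the number of repetitions may grow more slowly. The natural solution is to switch after a random number of visits. But a user hidden at the switching point could lie on either side of it, and this changes the probability of the view by a factor of about $2$, however much noise is added. To get below $\ln2$ we spread the switch over many scales. The main step (Lemma~\ref{lem:bridge}) is to do so while bounding the likelihood ratio on \emph{every} outcome, as pure privacy demands.

\subsubsection{Arbitrary labels}

Say that a learner is \emph{UC under $\proc$ for arbitrary labels} if $\limsup_T R_T(g)/T\le0$ almost surely, for every Borel classifier $g$ and every label process jointly distributed with $\proc$. Without privacy, this too is attainable under all SMV processes \citep{BJ23}. With privacy, the factor $2$ above turns out to be unavoidable.

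\begin{theorem}\label{thm:arb}
Let $\X$ be a separable metric space.
\begin{enumerate}
\item For every $\eps>\ln2$ there is an $\eps$-jointly private learner that is UC for arbitrary labels under every SMV process.
\item If $\X$ is infinite, then there is an SMV process under which no $\eps$-jointly private learner with $\eps<\ln2$ is UC for arbitrary labels.
\end{enumerate}
\end{theorem}

\subsubsection{Predicting with a published classifier}

One may ask whether the predictions in Theorem~\ref{thm:main} could all be made by published DP classifiers. They cannot, so the use of joint privacy is necessary. The precise statement is in Appendix~\ref{app:public}.

\begin{theorem}[informal]\label{thm:public}
Over an uncountable space, a learner that always predicts with an $\eps$-DP classifier computed from the past examples fails to be UC under some SMV process.
\end{theorem}

We leave open the case $\eps=\ln2$ of Theorem~\ref{thm:arb}, and the extension to other losses. Our results are asymptotic, and we make no claims about rates or running time.

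\subsection{Related work}

\citet{BKK22} also treat $\mathbb R^d$ and doubling metric spaces, using approximate privacy in the unbounded cases. In the more demanding local model, consistent classifiers over Euclidean spaces were given by \citet{BB19} and \citet{BGW21}. Recently \citet{GKW26} obtained almost sure consistency in that model over separable metric spaces, using a public unlabeled sample. All these works assume i.i.d.\ data. \citet{BSR26} characterize the families of distributions under which private learning has VC-dependent sample complexity.

Learning under general processes was developed, without privacy, by \citet{Han21,Han22}, \citet{Bla22} and \citet{BJ23}. We take from \citet{Han22} the use of exponential weights over a countable dense family. We take from \citet{BHJ23} the idea of handling early visits with such a family and later visits point by point. Lemma~\ref{lem:dense} is essentially theirs.

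Definition~\ref{def:jdp} is the non-adaptive form of the private prediction model of \citet{KMMNS23}. The closest work in technique is that of \citet{CLNSS24}. Their Mirror mechanism uses a gradually increasing probability to signal that a count has become large. It is $(\eps,\delta)$-jointly private, with a delay of $O(\eps^{-2}\log^2(1/\delta))$ that does not depend on the horizon. \citet{San26} builds on it to get horizon-free mistake bounds for Littlestone classes. Both results require $\delta>0$, and Lemma~\ref{lem:bridge} provides a noisy signal of this kind with $\delta=0$. The bisection of time in our lower bound, which plays a factor $e^\eps$ against a factor $2$, is adapted from the threshold monitor lower bound of \citet{CLNSS24}. They used it for standard rather than joint privacy. They were also the first to separate private prediction from publishing classifiers, in terms of mistake bounds.

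\section{Preliminaries}

\subsection{Preliminaries from differential privacy}

The relation $\approx_\eps$ is preserved by post-processing. Its parameters add up along chains of comparisons and over independent components. We use two standard mechanisms.

\begin{theorem}[\citealp{DMNS06,MT07}]\label{thm:mech}
If $|a-a'|\le1$, then $a+\Lap(1/\eps)\approx_\eps a'+\Lap(1/\eps)$, where $\Lap(b)$ is centered Laplace noise of scale $b$. If an index $k$ is drawn from a finite set with probability proportional to $e^{-\beta L_k}$, then changing every $L_k$ by at most $1$ changes every probability by a factor of at most $e^{2\beta}$.
\end{theorem}

\subsection{Preliminaries from learning theory}

\begin{theorem}[{\citealp[Theorem 2.2]{CL06}}]\label{thm:hedge}
Suppose that $K$ experts incur fixed losses in $[0,m]$ in each of $B$ steps. In each step, draw an expert with probability proportional to $\exp(-\beta\cdot\text{its past loss})$. The expected total loss exceeds that of the best expert by at most $(\ln K)/\beta+\beta Bm^2/8$.
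\end{theorem}

Let $\F=\{f_1,f_2,\dots\}$ consist of the indicators of the sets in the algebra generated by a countable base of $\X$. Write $X_{\le T}$ for the \emph{set} $\{X_1,\dots,X_T\}$, and let $N_t=|\{s\le t:X_s=X_t\}|$ count the visits to the current point. For a Borel set $A$ put
\[
\nu(A)=\E\Big[\limsup_{T\to\infty}\frac{|X_{\le T}\cap A|}{T}\Big].
\]

\begin{lemma}[\citealp{Han21,BHJ23}]\label{lem:dense}
Let $g$ be a Borel classifier. If $\proc$ is SMV, then $\inf_{f\in\F}\nu(\{f\ne g\})=0$. The same holds with any Borel probability measure in place of $\nu$.
\end{lemma}

\begin{lemma}[\citealp{Han21}]\label{lem:nec}
If some learner is UC under $\proc$, then $\proc$ is SMV.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:details}.

\section{Classification}\label{sec:class}

In this section we prove Theorem~\ref{thm:main}. We first reduce the problem to that of giving advice at frequently visited points, and then show how to give such advice privately.

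\subsection{Learning from advice}

An \emph{advisor} is an online algorithm that, after seeing $X_t$ and before seeing $Y_t$, outputs a sequence $a_t=(a_t^M)_{M\ge1}$ with entries in $\{0,1,\bot\}$. The symbol $\bot$ means abstention, and $M$ should be thought of as a level of caution. The advisor is \emph{$\eps$-private} if changing the example in round $i$ changes the law of $a_{-i}=(a_t)_{t\ne i}$ by a factor of at most $e^\eps$. For a classifier $g$, define
\[
\Err^M_T=\sum_{t\le T:\,a^M_t\ne\bot}\big(\ind{a_t^M\ne Y_t}-\ind{g(X_t)\ne Y_t}\big),\qquad
\Abs^{M,n}_T=\big|\{t\le T:a^M_t=\bot,\ N_t>n\}\big|.
\]
The advisor is \emph{reliable for $g$} on a given data process if for every $\gamma>0$ there are constants $M,n$ such that, almost surely, $\limsup_T\Err_T^M/T\le\gamma$ and $\limsup_T\Abs_T^{M,n}/T\le\gamma$.

An \emph{expert} is a pair $(f,M)\in\F\times\N$. It predicts $a_t^M$ unless this is $\bot$, in which case it predicts $f(X_t)$. Fix an enumeration of the experts, and consider Algorithm~\ref{alg:main}. Note that $T$ rounds meet $O(T^{1/4})$ of its epochs, each of length $O(T^{3/4})$.

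\begin{algorithm}[ht]
\caption{Private learning from advice}\label{alg:main}
\begin{algorithmic}[1]
\State Input: An advisor and a parameter $\zeta>0$.
\For{epoch $m=1,2,\dots$}
\State Split the next $m^3$ rounds into $m^2$ blocks of length $m$.
\For{each block}
\State For $k\le m$, let $L_k$ count the mistakes of expert $k$ in the earlier blocks of this epoch.
\State Draw $k\le m$ with probability $\propto e^{-\zeta L_k/m^2}$, and follow expert $k$ throughout the block.
\EndFor
\State Draw $k\le m$ with probability $\propto\exp(-\zeta\cdot\text{mistakes of $f_k$ in this epoch})$, and publish $h_m=f_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:priv}
If the advisor is $\eps_1$-private, then Algorithm~\ref{alg:main} is $(\eps_1+4\zeta)$-jointly private.
\end{theorem}

\begin{proof}
Let $S,S'$ differ only in round $i$, which lies in epoch $m$. Let $Z$ list all the indices drawn by the algorithm. Given the stream and the advice, these draws are independent. Round $i$ affects them only through finitely many mistake indicators, and only in epoch $m$. By Theorem~\ref{thm:mech}, changing these indicators changes the probability of $Z=z$ by a factor of at most $\exp(m^2\cdot2\zeta/m^2+2\zeta)=e^{4\zeta}$. Let $p(z\mid a_{-i})$ be the minimum of this probability over all values of the indicators. This function is the same for $S$ and $S'$. For any event $E$,
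\begin{align*}
\Pr_S[(a_{-i},Z)\in E]&\le e^{4\zeta}\,\E_S\sum_zp(z\mid a_{-i})\ind{(a_{-i},z)\in E}\\
&\le e^{4\zeta+\eps_1}\,\E_{S'}\sum_zp(z\mid a_{-i})\ind{(a_{-i},z)\in E}
\le e^{4\zeta+\eps_1}\Pr_{S'}[(a_{-i},Z)\in E].
\end{align*}
The view is a function of $(a_{-i},Z)$ and of the instances common to $S$ and $S'$.
\end{proof}

\begin{theorem}\label{thm:cons}
If $\proc$ is SMV and the advisor is reliable for $g$, then Algorithm~\ref{alg:main} satisfies $\limsup_TR_T(g)/T\le0$ almost surely. On i.i.d.\ examples, the error of $h_m$ converges almost surely to the Bayes error.
\end{theorem}

\begin{proof}
Condition on the data and the advice. By Theorem~\ref{thm:hedge}, the expected number of mistakes in epoch $m$ exceeds that of any expert $k\le m$ by at most $m^2(\ln m)/\zeta+\zeta m^2/8$. By Hoeffding's inequality, the actual number exceeds its mean by $m^{5/2}$ with probability at most $e^{-2m}$. Both terms are $o(m^3)$, and the unfinished epoch has length $o(T)$. By Borel--Cantelli, almost surely the learner makes at most $o(T)$ more mistakes than any fixed expert.

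Given $\gamma$, take $M,n$ from the definition of reliability. Each point accounts for at most $n$ rounds with $N_t\le n$. So the regret of the expert $(f,M)$ with respect to $g$ is at most
\[
\Err_T^M+\Abs_T^{M,n}+n\,|X_{\le T}\cap\{f\ne g\}|.
\]
It follows that $\E\big[(\limsup_TR_T(g)/T)_+\big]\le2\gamma+n\,\nu(\{f\ne g\})$. Take the infimum over $f$ using Lemma~\ref{lem:dense}, and then let $\gamma\to0$.

Now let the examples be i.i.d., and write $\err(f)=\Pr[f(X_1)\neq Y_1]$. Except with probability $2me^{-2m}$, the empirical errors of $f_1,\dots,f_m$ in epoch $m$ are within $1/m$ of their true errors. Except with probability $me^{-\zeta m^2}$, the empirical error of $h_m$ is within $1/m$ of the smallest one. So almost surely $\err(h_m)\le\min_{k\le m}\err(f_k)+3/m$ for all large $m$. This tends to the Bayes error by Lemma~\ref{lem:dense}.
\end{proof}

\subsection{A drifting sequence that hides deletions}

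For a sequence $w$, let $w^{-j}$ be the sequence obtained by deleting the $j$th coordinate and shifting the later ones to the left. A random sequence whose law is exactly invariant under all deletions is exchangeable \citep{RN57}, and so it cannot drift. The next lemma shows that an arbitrarily small multiplicative slack allows an almost complete drift.

\begin{lemma}\label{lem:bridge}
For every $\eps>0$, $\gamma\in(0,1/2)$ and $L\in\N$ there are an integer $N>L$ and a random sequence $W\in\{0,1\}^\N$ such that
\begin{enumerate}
\item $W_1,\dots,W_L$ are i.i.d.\ $\Ber(\gamma)$;
\item $\Pr[W_i=1]=1-\gamma$ for all $i\ge N$;
\item $W^{-j}\approx_\eps W$ for all $j$.
\end{enumerate}
\end{lemma}

We start from independent bits whose log-odds grow like $\log i$. This hides deletions on typical words, but not on the others. We therefore penalize atypical words and mix in copies of the construction that start at later positions. On any word where one copy fails to hide deletions, it is outweighed by a later copy.

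\begin{proof}
Let $Q$ be the law of an i.i.d.\ $\Ber(1-\gamma)$ sequence. All densities are with respect to $Q$. Let $w^{j,b}$ be $w$ with the bit $b$ inserted at position $j$. If a measure has density $\rho$, then its image under deletion of the $j$th coordinate has density
\[
D_j\rho(w)=\gamma\,\rho(w^{j,0})+(1-\gamma)\,\rho(w^{j,1}).
\]
We write $x=e^{\pm a}y$ for $e^{-a}y\le x\le e^ay$.

\emph{Parameters.} Put $\lambda=\eps/7$ and $\Theta=2\ln\frac{1-\gamma}\gamma$. For integers $A\ge2$ and $n\ge L$, put $N=An$ and $\kappa=\Theta/\sum_{i=n}^{N-1}i^{-1}$. Then $\Theta/(1+\ln A)\le\kappa\le\Theta/\ln A$. Fix $A$ so large that, for all $n$,
\begin{equation}\label{eq:kappa}
3\kappa(\Theta+\kappa)/\lambda+\kappa^2\le\lambda.
\end{equation}
We will take $n$ large, and $\kappa$ stays bounded away from zero as we do so. Define $\theta_i=-\Theta/2$ for $i\le n$, $\theta_{i+1}=\theta_i+\kappa/i$ for $n\le i<N$, and $\theta_i=\Theta/2$ for $i\ge N$. The numbers $\phi_i=1/(1+e^{-\theta_i})$ rise from $\gamma$ to $1-\gamma$.

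\emph{Step 1: product measures.} For $n\le c\le N$, let $\Lambda_c$ be the density of $\prod_i\Ber(\phi_{\max(i,c)})$. A bit $b$ has log-probability $\ell(b,\theta)=b\theta-\ln(1+e^\theta)$ under log-odds $\theta$. The first two derivatives of $\ell$ in $\theta$ are at most $1$ in absolute value, and $\partial_\theta\ell(b,\theta_i)=b-\phi_i$. Hence for $c\le c'$,
\begin{equation}\label{eq:gain}
\ln\frac{\Lambda_c(w)}{\Lambda_{c'}(w)}\le\sum_{i<c'}(\theta_{c'}-\theta_i)=\sum_{l<c'}l\,(\theta_{l+1}-\theta_l)\le\kappa c'.
\end{equation}
Deleting a coordinate of a product measure shifts the later parameters. So, with $a=\max(j,c)$, we have $\ln(D_j\Lambda_c(w)/\Lambda_c(w))=\sum_{a\le i<N}\big(\ell(w_i,\theta_{i+1})-\ell(w_i,\theta_i)\big)$. By Taylor's theorem,
\begin{equation}\label{eq:shift}
\Big|\ln\frac{D_j\Lambda_c(w)}{\Lambda_c(w)}\Big|\le\min\Big\{\Theta,\ \ \kappa\Big|\sum_{a\le i<N}\frac{w_i-\phi_i}{i}\Big|+\kappa^2\Big\}.
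\end{equation}

\emph{Step 2: a penalty.} For an interval of integers $I$, let $d_I(w)=|\sum_{i\in I}(w_i-\phi_i)|$. Put $r=n^{2/3}$ and
\[
\Phi_c(w)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big(d_I(w)-r\big),\qquad\rho_c=\Lambda_c\,e^{-\lambda\Phi_c},
\]
where $\mathcal I$ ranges over families of disjoint intervals in $[c,N)$. The empty family is allowed, so $\Phi_c\ge0$.

We claim that $|\Phi_c(w^{j,b})-\Phi_c(w)|\le3$. Let $\iota(i)=i+\ind{i\ge j}$ be the new position of the $i$th bit of $w$. Given a family for $w$, replace each $I$ by the smallest interval containing $\iota(I)$. Given a family for $w^{j,b}$, replace each $I$ by $\iota^{-1}(I)$. In both cases intersect with $[c,N)$ and discard empty intervals. The new intervals are disjoint, and their number has not grown. The sum of the $d_I$ changes by at most $1$ because of the inserted bit, by at most $1$ because of a bit that leaves $[c,N)$, and by at most $\sum_i(\phi_{i+1}-\phi_i)\le1$ because of the shift in the $\phi_i$. This proves the claim. Consequently,
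\begin{equation}\label{eq:pen}
\frac{D_j\rho_c(w)}{\rho_c(w)}=e^{\pm3\lambda}\,\frac{D_j\Lambda_c(w)}{\Lambda_c(w)}.
\end{equation}

\emph{Step 3: every copy is stable or negligible.} Fix $w$ and $j$. Call $c$ \emph{regular} if $d_{[a,c')}(w)\le3\kappa c'/\lambda$ whenever $c\le a<c'\le N$. If $c$ is regular and $c\le a<N$, then summation by parts gives
\[
\kappa\Big|\sum_{a\le i<N}\frac{w_i-\phi_i}i\Big|\le\kappa\sum_{a\le l<N}\frac{d_{[a,l+1)}(w)}{l(l+1)}+\kappa\,\frac{d_{[a,N)}(w)}N\le\frac{3\kappa}\lambda(\Theta+\kappa).
\]
By \eqref{eq:kappa}, \eqref{eq:shift} and \eqref{eq:pen}, every regular $c$ therefore satisfies $D_j\rho_c(w)=e^{\pm4\lambda}\rho_c(w)$.

Suppose that $c$ is not regular, as witnessed by $[a,c')$. For large $n$ we have $r\le\kappa n/\lambda$. Adding $[a,c')$ to an optimal family for $\Phi_{c'}(w)$ then shows that $\Phi_c(w)\ge\Phi_{c'}(w)+2\kappa c'/\lambda$. Together with \eqref{eq:gain}, this gives
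\begin{equation}\label{eq:dom}
\rho_c(w)\le e^{-\kappa c'}\rho_{c'}(w)\le e^{-\kappa n}\rho_{c'}(w).
\end{equation}
Also $D_j\rho_c(w)\le e^{\Theta+3\lambda}\rho_c(w)$, by \eqref{eq:shift} and \eqref{eq:pen}.

Now define
\[
\rho=\rho_n+N^{-2}\sum_{n<c\le N}\rho_c.
\]
The coefficients sum to at most $2$, and $\rho_{c'}\le N^2\rho$ for every $c'$. By \eqref{eq:dom}, the irregular terms make up at most a fraction $\chi=2N^2e^{-\kappa n}$ of $\rho(w)$. Thus
\[
e^{-4\lambda}(1-\chi)\,\rho(w)\le D_j\rho(w)\le\big(e^{4\lambda}+\chi e^{\Theta+3\lambda}\big)\rho(w).
\]
As $\chi\to0$, for large $n$ we get $D_j\rho(w)=e^{\pm5\lambda}\rho(w)$ for all $w$ and $j$ simultaneously.

\emph{Step 4: normalization.} If $\Phi_n(w)>0$, then some partial sum $\sum_{n\le i\le l}(w_i-\phi_i)$ with $l<N$ exceeds $r/2$ in absolute value. Under $\prod_i\Ber(\phi_i)$, whose density is $\Lambda_n$, this has probability at most $N/r^2=An^{-1/3}$ by Kolmogorov's inequality. Hence
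\[
\int|\rho-\Lambda_n|\,dQ\le An^{-1/3}+1/N\longrightarrow0 .
\]
For $u\in\{0,1\}^L$, let $\mu(u)$ be the mass that $\rho\,dQ$ gives to the prefix $u$, and let $\mu_0(u)$ be the probability of $u$ under $\Ber(\gamma)^L$. Since $n\ge L$, the last display shows that $\mu(u)=e^{\pm\lambda}\mu_0(u)$ for all $u$ when $n$ is large. Let $W$ have the density
\[
\rho^*(w)=\rho(w)\,\mu_0(w_1,\dots,w_L)/\mu(w_1,\dots,w_L).
\]
This is a probability density, and Property~1 holds by construction. Property~2 holds because $\rho^*$ depends only on $w_1,\dots,w_{N-1}$. Finally, $\rho^*=e^{\pm\lambda}\rho$ everywhere, so $D_j\rho^*=e^{\pm7\lambda}\rho^*$, which is Property~3.
\end{proof}

\subsection{The advisor}

Algorithm~\ref{alg:voter} serves the visits to a single point. It uses one drifting sequence to decide whether to answer, and another to convey a noisy majority of the first labels.

\begin{algorithm}[ht]
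\caption{Voter}\label{alg:voter}
\begin{algorithmic}[1]
\State Input: Parameters $\eps_0>0$ and $\gamma\in(0,1/2)$, and visits with labels $y_1,y_2,\dots$
\State Fix $L$ with $1/\sqrt L+2/(\eps_0L)\le\gamma$.
\State Draw $V$ from Lemma~\ref{lem:bridge} with parameters $(\eps_0,\gamma,L)$. Call the resulting index $L_1$.
\State Independently draw $G$ from Lemma~\ref{lem:bridge} with parameters $(\eps_0,\gamma,L_1)$. Call the resulting index $L_2$.
\For{visit $n=1,2,\dots$}
\State Answer $o_n=V_n$ if $G_n=1$, and $o_n=\bot$ otherwise. Then receive $y_n$.
\If{$n=L$}
\State Set $B=\ind{y_1+\dots+y_L+\Lap(1/\eps_0)>L/2}$.
\State If $B=0$, replace $V_{L+1},V_{L+2},\dots$ by fresh i.i.d.\ $\Ber(\gamma)$ bits.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:voter}
Let $o(y)$ be the answers of Algorithm~\ref{alg:voter} on the label sequence $y$.
\begin{enumerate}
\item For every $y$ and every visit $j$ we have $o(y)^{-j}\approx_{3\eps_0}o(y^{-j})$.
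\item Let the labels be i.i.d.\ $\Ber(p)$, and let $b^*=\ind{p>1/2}$. Then $|2p-1|\Pr[o_n=1-b^*]\le2\gamma$ for all $n$, and $\Pr[o_n=\bot]=\gamma$ for $n\ge L_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad $y$ with zeros, which does not affect earlier answers. Deleting $y_j$ changes the sum of the first $L$ labels by at most $1$, so it changes the law of $B$ by a factor of at most $e^{\eps_0}$. Given $B$, the final sequences $V$ and $G$ are independent, and their laws do not depend on $y$. Moreover, $V$ is either the sequence of Lemma~\ref{lem:bridge} or an i.i.d.\ sequence. So given $B$ we have $(V^{-j},G^{-j})\approx_{2\eps_0}(V,G)$. Part~1 follows.

For $n\le L_1$ we have $\Pr[o_n\ne\bot]=\gamma$. For $n>L_1$ we have $\Pr[V_n\ne B]=\gamma$. Let $\hat p$ be the noisy sum divided by $L$. If $B\ne b^*$ then $|p-1/2|\le|\hat p-p|$, so
\[
|2p-1|\Pr[B\ne b^*]\le2\,\E|\hat p-p|\le1/\sqrt L+2/(\eps_0L)\le\gamma.
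\]
This gives the first bound of Part~2. The second is Property~2 of $G$.
\end{proof}

The advisor is built as follows. Level $M$ uses the parameters $\eps_0=2^{-M}\eps/24$ and $\gamma=1/(M+2)$. At each level, each point $x$ has a \emph{lifetime voter}, which receives all the visits to $x$. It also has one \emph{epoch voter} for each epoch of Algorithm~\ref{alg:main}, which receives the visits to $x$ in that epoch. Voters have independent coins and are created when first needed. The advice $a_t^M$ is the answer of the epoch voter of $X_t$, unless this is $\bot$, in which case it is the answer of the lifetime voter. The epoch voters ensure that one unlucky vote at a very popular point cannot spoil almost sure convergence.

\begin{theorem}\label{thm:advpriv}
This advisor is $(\eps/2)$-private.
\end{theorem}

\begin{proof}
Compare the real run with one in which round $i$ is withheld from all the voters, with the epochs unchanged. Two voters are affected at each level. By Lemma~\ref{lem:voter}, the law of $a_{-i}$ changes by a factor of at most $\exp(\sum_M6\cdot2^{-M}\eps/24)=e^{\eps/4}$. Two streams that differ only in round $i$ give the same withheld run.
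\end{proof}

\begin{theorem}\label{thm:advrel}
For every process $\proc$, with labels as in Definition~\ref{def:uc}, this advisor is reliable for $h^*$.
\end{theorem}

\begin{proof}
Condition on $\proc$, and fix a level $M$ with its constants $\gamma$ and $L_2$. Let $u_t$ and $v_t$ be the answers of the epoch voter and the lifetime voter in round $t$. Put $\Delta_t=|2\eta(X_t)-1|$ and $\bar b_t=1-h^*(X_t)$. Consider the following sums over $t\le T$:
\begin{align*}
\Sigma_1&=\sum_t\Delta_t\ind{u_t=\bar b_t},&\Sigma_2&=\sum_{t:\,N_t\le\sqrt T}\Delta_t\ind{v_t=\bar b_t},\\
\Sigma_3&=\sum_{t:\,N_t>\sqrt T}\ind{u_t=\bot},&\Sigma_4&=\sum_{t:\,L_2<N_t\le\sqrt T}\ind{v_t=\bot}.
\end{align*}
By Lemma~\ref{lem:voter}, $\E\Sigma_1,\E\Sigma_2\le2\gamma T$ and $\E\Sigma_4\le\gamma T$. At most $\sqrt T$ points contribute to $\Sigma_3$, and each has $O(T^{1/4})$ epoch voters. So $\E\Sigma_3\le\gamma T+O(L_2T^{3/4})$.

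In each of the four sums, group the terms by voter. The groups are independent, each has $O(T^{3/4})$ terms, and there are at most $T$ terms in all. The squares of the group sizes thus add up to $O(T^{7/4})$. By Hoeffding's inequality, each sum exceeds its mean by $T^{9/10}$ with probability $\exp(-\Omega(T^{1/20}))$. Almost surely this happens for only finitely many $T$.

Given the past and the current advice, the expected increment of $\Err^M_T$ in round $t$ is $\Delta_t\ind{a_t^M=\bar b_t}$. By Azuma's inequality, almost surely
\[
\Err_T^M=\sum_{t\le T}\Delta_t\ind{a^M_t=\bar b_t}+o(T)\le\Sigma_1+\Sigma_2+\Sigma_3+o(T)\le5\gamma T+o(T).
\]
Also $\Abs_T^{M,L_2}\le\Sigma_3+\Sigma_4\le2\gamma T+o(T)$. Finally, $\gamma\to0$ as $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with this advisor and $\zeta=\eps/8$. Privacy follows from Theorems~\ref{thm:priv} and~\ref{thm:advpriv}. The two consistency claims follow from Theorems~\ref{thm:cons} and~\ref{thm:advrel} and Lemma~\ref{lem:nec}.
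\end{proof}

\section{Arbitrary Labels}

We now prove Theorem~\ref{thm:arb}. The first few labels at a point no longer say anything about the later ones, so the advisor must keep following them.

\subsection{A learner for $\eps>\ln2$}

The advisor runs an independent copy of Algorithm~\ref{alg:clock} at each point. The visits are grouped by a random clock, and the labels are used only through the noisy totals of completed groups.

\begin{algorithm}[ht]
\caption{Random clock}\label{alg:clock}
\begin{algorithmic}[1]
\State Input: A parameter $\tau\in(0,1)$, and visits with labels $y_1,y_2,\dots$. Write $z_i=2y_i-1$.
\State Let $\pi$ be the distribution on $\{1,2,\dots\}$ with $\pi_l\propto l^{-4}$.
\State Draw i.i.d.\ $J_1,J_2,\dots$ with $\Pr[J_i=0]=1-\tau$ and $\Pr[J_i=l]=\tau\pi_l$. Set $C_i=1+J_1+\dots+J_i$.
\State For $c\ge1$ denote $\tilde z_c=\sum_{i:\,C_i=c}z_i+\Lap(1/\tau)$, with independent noise for each $c$.
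\For{visit $i=1,2,\dots$ and every level $M$}
\State If $C_i<M$, answer $\bot$.
\State Otherwise set $\tilde s_i=\sum_{M\le c<C_i}\tilde z_c$, and answer with a fresh bit of mean $\frac12+\frac12\tanh(\tilde s_i/C_i^{3/4})$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:clockpriv}
This advisor is $\eps_1$-private for $\eps_1=\ln\frac{2+30\tau}{1-\tau}+2\tau$.
\end{theorem}

\begin{proof}
As before, compare the real run with one in which a single visit, say the $j$th visit to $x$, is withheld. The other answers at $x$ are a post-processing of the other clock values and of $(\tilde z_c)_{c\ge1}$.

If the visit is the last one to $x$, then the other clock values have the same law in both runs. Otherwise their increments are independent in both runs, and exactly one increment is distributed as $J_1+J_2$ in the real run and as $J_1$ in the withheld run. In any splitting of $l$ into two positive parts, one part is at least $l/2$, so $(\pi*\pi)_l\le2\cdot2^4\pi_l$. The ratio $\Pr[J_1+J_2=l]/\Pr[J_1=l]$ equals $1-\tau$ for $l=0$, and equals $2(1-\tau)+\tau(\pi*\pi)_l/\pi_l$ for $l\ge1$. It therefore lies in $[1-\tau,\,2+30\tau]$.

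Given all the clock values, omitting $z_j$ shifts one total by $1$, which costs a factor of at most $e^\tau$. So the ratio between the real and the withheld probabilities of any event lies in $[(1-\tau)e^{-\tau},(2+30\tau)e^\tau]$. Apply this to both neighboring streams.
\end{proof}

\begin{theorem}\label{thm:clockrel}
This advisor is reliable for every classifier $g$ on every data process.
\end{theorem}

\begin{proof}
Condition on the whole stream, fix $M$, and consider a point with $n$ visits up to time $T$. Constants in $O(\cdot)$ depend only on $\tau$ until $\gamma$ is introduced. Let $I=\{i\le n:C_i\ge M\}$, which is a final segment of the visits. Put $s_i=\sum_{l\in I,\,l<i}z_l$ and $b_i=C_i^{3/4}$. For $i\in I$, let $\hat z_i\in\{\pm1\}$ be the answer written as a sign. The contribution of the point to $\Err^M_T$ is at most
\[
U=\tfrac12\Big(|s_{n+1}|-\sum_{i\in I}z_i\hat z_i\Big)_+\le|I|.
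\]

The potential $\Psi_b(s)=b\ln\cosh(s/b)$ is nonincreasing in $b$. It satisfies $\Psi_b(0)=0$, $\Psi_b(s)\ge|s|-b$, and $\Psi_b(s+z)\le\Psi_b(s)+z\tanh(s/b)+1/b$ for $z=\pm1$. As the $b_i$ are nondecreasing, telescoping gives $|s_{n+1}|\le b_n+\sum_{i\in I}\big(z_i\tanh(s_i/b_i)+1/b_i\big)$. Since $\tanh$ is $1$-Lipschitz,
\[
2U\le b_n+\sum_{i\in I}\frac{1+|\tilde s_i-s_i|}{b_i}+\Big|\sum_{i\in I}z_i\big(\tanh(\tilde s_i/b_i)-\hat z_i\big)\Big|.
\]
The first term has mean $O(n^{3/4})$, because $\E J_1<\infty$. The last has mean at most $\sqrt n$, because its summands are conditionally independent and centered, with variance at most $1$.

For the middle term, $C_i$ dominates $1+\mathrm{Bin}(i,\tau)$, so a Chernoff bound gives $\E b_i^{-2}=O(i^{-3/2})$. For $i\in I$, the difference $\tilde s_i-s_i$ is a sum of fewer than $C_i$ independent Laplace variables, minus $\sum_{l<i:\,C_l=C_i}z_l$. The number of terms in the latter sum has a geometric tail. So $\E\big[(\tilde s_i-s_i)^2\ind{i\in I}\big]=O(i)$. By Cauchy--Schwarz, the $i$th summand of the middle term has mean $O(i^{-1/4})$.

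Altogether $\E U\le Kn^{3/4}$ for a constant $K=K(\tau)\geq1$. Also $\E U\le n\Pr[C_n\ge M]$. Let $\gamma\in(0,1)$. Using the first bound for $n\ge(K/\gamma)^4$ and the second for the remaining $n$, we can fix $M$ such that $\E U\le\gamma n$ for all $n$. Then fix $n_0$ with $\sum_{i>n_0}\Pr[C_i<M]\le\gamma$. The contribution of the point to $\Abs_T^{M,n_0}$ has mean at most $\gamma$. Neither $M$ nor $n_0$ depends on the stream.

Let $n_x$ be the number of visits to $x$ up to time $T$. We have bounded each of $\Err^M_T$ and $\Abs^{M,n_0}_T$ by a sum of independent variables, one for each visited point $x$, with values in $[0,n_x]$ and mean at most $\min\{\gamma n_x,Kn_x^{3/4}\}$. Such a sum has mean at most $\gamma T$ and variance at most $K\sum_xn_x^{7/4}\le KT^{7/4}$. By Chebyshev's inequality, it exceeds $2\gamma T$ with probability at most $K\gamma^{-2}T^{-1/4}$. This is summable along $T=l^8$. As $\Err^M_T$ and $\Abs^{M,n_0}_T$ change by at most $1$ per round, both are almost surely at most $2\gamma T+o(T)$.
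\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}, Part 1]
Since $\eps_1\to\ln2$ as $\tau\to0$, we can choose $\tau$ and $\zeta$ with $\eps_1+4\zeta\le\eps$. Now combine Theorems~\ref{thm:priv}, \ref{thm:cons}, \ref{thm:clockpriv} and~\ref{thm:clockrel}.
\end{proof}

\subsection{Impossibility for $\eps<\ln2$}

We choose labels that force the predictions at a point to switch abruptly from $0$ to $1$. We also arrange the visits in a random binary search over time, so that the round numbers do not help in locating the switch.

\begin{proof}[Proof of Theorem~\ref{thm:arb}, Part 2]
\emph{The process.} Fix a dummy point. Time is divided into stages. Stage $s$ has depth $k=\lceil\log_2(s+1)\rceil$ and uses a fixed ordered list of $K=2^k$ new points. Every binary string $v$ of length less than $k$ is assigned an interval of $2K\cdot2^{-|v|}$ rounds. The intervals of the strings that begin with $v1$ come before the interval of $v$, and those of the strings that begin with $v0$ come after it. The stage has $2Kk$ rounds.

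Independently of the others, each point draws a uniform path $\sigma\in\{0,1\}^k$. For each $j\le k$ it \emph{claims} a uniformly random round $t_j$ in the interval of $\sigma_1\cdots\sigma_{j-1}$. A round is won by its first claimant in the list, and an unclaimed round shows the dummy point. By the end of stage $s$ there have been $O(s^2)$ distinct points, while $\Omega(s^2\log s)$ rounds precede the stage. Hence the process is SMV.

A given point claims a given round with probability $1/(2K)$, so each claim is won with probability at least $1/2$. Call claim $j$ \emph{early} if $\sigma_j=0$ and \emph{late} if $\sigma_j=1$. By the order of the intervals, all the early claims of a point precede all its late claims.

\emph{The labels.} Let $\xi>0$ be a small constant, to be chosen in terms of $\eps$. Draw $g(x)\sim\Ber(\xi)$ independently for each listed point, and let $g=0$ elsewhere. The dummy point always has label $0$. Each claim gets a label, which is used if the claim is won. Independently with probability $1-\xi$, the claim is \emph{neutral} and its label is a fair coin. Otherwise, an early claim gets the label $0$ with probability $(1+\xi)/2$, and a late claim gets the label $1$ if $g(x)=1$ and a fair coin if $g(x)=0$. So an early label has mean $(1-\xi^2)/2$, and a late label has mean $(1+\xi g(x))/2$.

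Fix an $\eps$-jointly private learner and a listed point $x$. Predicting $\hat y$ at a won claim of $x$ adds, in expectation, $\xi^2(\hat y-g(x))$ to the regret if the claim is early, and $\xi g(x)(1-\hat y)$ if it is late. Let $F$ be the expected number of won claims $j$ of $x$ with $\hat Y_{t_j}\ne\sigma_j$, conditioned on $g(x)=1$. The value $g(x)$ affects only late labels, so the predictions at the early claims of $x$ are independent of it. The expected contribution of $x$ to the regret is therefore at least
\begin{equation}\label{eq:contrib}
\xi^2(F-\xi k).
\end{equation}

\emph{Privacy makes $F$ large.} Condition on $g(x)=1$. Since $\eps<\ln2$, we can fix $\beta\in(0,1/2)$ with $\ln(2-2\beta)>\eps$. Let $\omega_j$ indicate that claim $j$ of $x$ is won. Define
\[
\Gamma_j=\begin{cases}2-2\beta&\text{if claim $j$ is won and neutral, and }\hat Y_{t_j}=\sigma_j,\\2\beta&\text{if claim $j$ is won and neutral, and }\hat Y_{t_j}\ne\sigma_j,\\1&\text{otherwise.}\end{cases}
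\]
Let $S^{(j)}$ be the stream, up to the end of the stage, that results when $x$ makes only its claims $1,\dots,j$. Put
\[
Z_j=\E\prod_{l\le j}\Gamma_l\,e^{-\eps\omega_l},
\]
where the predictions come from a run on $S^{(j)}$.

We claim that $Z_j\le Z_{j-1}$. Condition on all the choices of the other points, on $\sigma_1,\dots,\sigma_{j-1}$, and on the rounds, neutrality and labels of claims $1,\dots,j$. This determines $S^{(j)}$, $S^{(j-1)}$ and $\omega_1,\dots,\omega_j$. If claim $j$ is neutral, then $\sigma_j$ is still uniform and is independent of the run. So in all cases, averaging over $\sigma_j$ replaces $\Gamma_j$ by $1$. The remaining product is a nonnegative function of predictions in rounds other than $t_j$. The two streams coincide if $\omega_j=0$, and otherwise differ only in round $t_j$. By joint privacy, the mean of this function on $S^{(j)}$ is at most $e^{\eps\omega_j}$ times its mean on $S^{(j-1)}$. This proves the claim.

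Hence $Z_k\le Z_0=1$, and $S^{(k)}$ is the real stream. Let $H=\E\sum_j\omega_j\ge k/2$. By Jensen's inequality, $\E\sum_j\ln\Gamma_j\le\eps H$. The neutrality of claim $j$ is independent of $(\omega_j,\sigma_j,\hat Y_{t_j})$, since the prediction precedes the label. So the last inequality reads
\[
(1-\xi)\Big(H\ln(2-2\beta)-F\ln\frac{1-\beta}\beta\Big)\le\eps H.
\]
It follows that there is $c=c(\eps)>0$ such that $F\ge ck$ for all sufficiently small $\xi$.

\emph{Conclusion.} Fix such a $\xi\le c/2$. Dummy rounds contribute nonnegative regret. By \eqref{eq:contrib}, the expected regret in each stage is at least $c\xi^2/4$ times its length. As $R_T(g)/T\le1$, Fatou's lemma gives $\E\limsup_TR_T(g)/T\ge c\xi^2/4$. The function $g$ is independent of $\proc$, and it is Borel because its support is countable. So we can fix $g$, without changing the law of $\proc$, in such a way that $\limsup_TR_T(g)/T>0$ with positive probability.
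\end{proof}

\appendix

\section{Predicting with a Published Classifier}\label{app:public}

The following is the precise form of Theorem~\ref{thm:public}.

\begin{theorem}
Let $\X$ be uncountable and let $\eps>0$. Suppose that a learner predicts $\hat Y_t=h_t(X_t)$, where $h_t(x)$ is a jointly measurable function of $x$, the first $t-1$ examples, and a uniform seed in $[0,1]$. Suppose also that each classifier $h_t$ is $\eps$-DP. Then there is an SMV process under which the learner is not UC, even for noiseless labels.
\end{theorem}

\begin{proof}
Let $h_t^\circ$ be the classifiers produced on some fixed reference stream, and use the epochs of Algorithm~\ref{alg:main}. For each $x$, the variables $h^\circ_t(x)$ with $t$ in epoch $m$ form an element of the separable space $L_1([0,1])^{m^3}$. Any uncountable family in this space has two members that are as close as we like. So we can choose distinct points $x_m^0,x_m^1$, not used in earlier epochs, with
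\[
\Pr[h^\circ_t(x^0_m)\ne h^\circ_t(x^1_m)]\le e^{-\eps t}/2\qquad\text{for all $t$ in epoch $m$.}
\]
Applying privacy $t-1$ times gives $\Pr[h_t(x^0_m)\ne h_t(x^1_m)]\le1/2$ on every stream.

Let the $Y_t$ be independent fair bits, and let $X_t=x_m^{Y_t}$ in epoch $m$. This process takes $O(T^{1/4})$ distinct values in $T$ rounds, so it is SMV. The labels are given by the indicator of the countable set $\{x^1_m:m\ge1\}$. The learner errs with probability at least $1/4$ in each round. By Fatou's lemma, its average error does not tend to zero almost surely.
\end{proof}

\section{Additional Details}\label{app:details}

The arguments in this section follow \citet{Han21} and \citet{BHJ23}. They are given so that the paper is self-contained.

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
The set function $\nu$ is monotone and subadditive. We first show that $A_k\downarrow\emptyset$ implies $\nu(A_k)\to0$. If not, there is $c>0$ with $\nu(A_k)>2c$ for all $k$. Then, for each $k$, we have $\limsup_T|X_{\le T}\cap A_k|/T>c$ with probability greater than $c$.

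Set $k_1=1$. Given $k_i$, choose $T_i$ such that, with probability greater than $c$, some $T\in[i,T_i]$ satisfies $|X_{\le T}\cap A_{k_i}|>cT$. Then choose $k_{i+1}>k_i$ and $r_i>0$ such that, except with probability $c/2$, the finite set $X_{\le T_i}$ avoids $A_{k_{i+1}}$ and its distinct points are more than $r_i$ apart. By separability, we can split $A_{k_i}\setminus A_{k_{i+1}}$ into countably many Borel cells of diameter at most $r_i$. These cells, over all $i$, together with $\X\setminus A_1$, partition $\X$. For each $i$, with probability at least $c/2$, there is $T\ge i$ for which $X_{\le T}$ meets more than $cT$ cells. With probability at least $c/2$ this occurs for infinitely many $i$, contradicting SMV.

Now consider the Borel sets $B$ with $\inf_{f\in\F}\nu(\{f\ne\mathbf 1_B\})=0$. They include the algebra that defines $\F$. They are closed under monotone limits $B_k\to B$, because then $B\triangle B_k\downarrow\emptyset$. By the monotone class theorem they include all Borel sets. This last argument also applies to a probability measure in place of $\nu$.
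\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Take a partition that witnesses the failure of SMV, and let $\eta$ be constant on each cell, with independent fair values in $\{0,1\}$. At the first visit to a cell, its label is independent of $\proc$, of the past and of the prediction. By Azuma's inequality, the number of mistakes up to time $T$ is almost surely at least half the number of visited cells, minus $o(T)$. So with positive probability it is not $o(T)$. By Fubini's theorem the same holds for some fixed $\eta$, whose Bayes classifier makes no mistakes.
\end{proof}

\end{document}
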